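# Bundle Selling without a Degree Bound: Optimal Regret Exponents when Prices Follow Few Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the bundle selling game of Vainsencher, Dekel and Mannor, who obtained regret $\tilde O(n^2T^{2/3})$ for $n$ items, $T$ rounds and a supermodular valuation of degree two. We determine how far the degree assumption can be dropped when item costs are an affine function of a fixed number $r$ of bounded market factors. Among bounds polynomial in $n$, the optimal exponent of $T$ for arbitrary supermodular valuations is $(r+2)/(r+4)$. If raising a factor never lowers a cost, it is $(r^2+r-1)/(r^2+3r-2)$, which equals $5/8$ for two factors. In both models, the exponent $2/3$ is attainable exactly when $r\le2$. One algorithm attains all of these exponents in time polynomial in $n$ and $T$, without being told the cost model. The lower bounds use $T^{o(1)}$ items and valuations of degree $O(\log T)$.

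## 1. Introduction

In the game of Vainsencher et al. (2011), a middleman repeatedly sees the costs of $n$ items, buys some of them, and resells them together. The expected resale value is an unknown supermodular function, and each sale reveals one noisy value of it. The middleman competes with a rival who knows the function and responds optimally to each round's costs.

Vainsencher et al. point out that changing costs can keep making new bundles optimal, so that the whole valuation may have to be learned. They therefore limit the *degree* of the valuation, and prove regret $\tilde O(n^2T^{2/3})$ for degree two. Yet a complete stamp series, one of their examples, is a synergy among many items. In such a market it may be the costs that are simple, with all of them following a few price indices.

We ask whether simple costs can replace a simple valuation. Suppose that costs depend affinely on $r$ factors ranging over a cube, with coefficients that are either signed or all nonnegative. We find the best exponent $\beta$ in a regret bound $\mathrm{poly}(n)\,\tilde O(T^\beta)$ that holds for every bounded supermodular valuation.

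| | $r=1$ | $r=2$ | $r=3$ | any fixed $r$ |
|---|---|---|---|---|
| Upper bound from earlier work | $2/3$ | $3/4$ | $4/5$ | $\frac{r+1}{r+2}$ |
| Optimal, signed model | $3/5$ | $2/3$ | $5/7$ | $\frac{r+2}{r+4}$ |
| Optimal, nonnegative model | $1/2$ | $5/8$ | $11/16$ | $\frac{r^2+r-1}{r^2+3r-2}$ |

Thus a single signed factor already rules out regret $\mathrm{poly}(n)\sqrt T$, and three factors of either kind rule out $\mathrm{poly}(n)T^{2/3}$.

The first row is the best earlier bound we know. It follows by applying the contextual convex bandit algorithm of Akhavan et al. (2024) to the Lovász extension, with the factors as context. Their rate is optimal for general Lipschitz dependence on the context. The exponent $(r+2)/(r+4)$ appears in Chen & Gallego (2021) for a one-dimensional action and a locally quadratic objective. We have $2^n$ actions and no curvature assumption. We know of no precedent for the last row.

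Our bounds depend on how many bundles are needed to be nearly optimal at all costs. The signed exponent reflects the classical $\varepsilon^{-r/2}$ rate of polytope approximation (Dudley, 1974). For exact optimization, parametric minimum cut can have exponentially many solutions with one signed parameter (Carstensen, 1983) or two monotone parameters (Allman et al., 2022). Multiplicative approximations are studied by Helfrich et al. (2022). A noisy learner, however, is affected only by solutions that win by a noticeable additive margin. Our construction obtains the optimal exponent in the trade-off between their number and that margin.

The algorithm combines adaptive refinement of the context space (Slivkins, 2014) with the description of optimal sets by implications (Picard & Queyranne, 1980). Its subroutine uses the gradient estimator of Hazan & Kale (2009). Its analysis is a packing argument in the spirit of the ellipsoid hierarchies of Arya et al. (2017), carried out with the log-Laplace transform studied by Bubeck & Eldan (2015).

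Section 2 defines the model, Section 3 gives the algorithm, and Section 4 constructs the hard markets. Proofs not given in the text are in the appendices.

## 2. Setup

There is a set $E$ of $n\ge2$ items and a horizon $T\ge2$. A cost vector $c\in\mathbb R^E$ is *legal* if it is nonnegative and sums to at most 1. We write $c(S)=\sum_{e\in S}c(e)$.

On round $t$ the environment reveals a legal $c_t$, which may depend on the past. The player picks $S_t\subseteq E$ and observes $f_t(S_t)$. The functions $f_t:2^E\to[0,1]$ are fresh independent draws from one distribution. Their mean $f$ vanishes on $\emptyset$ and is supermodular:
$$f(S\cup S')+f(S\cap S')\ge f(S)+f(S').$$
Define the profit, the gap and the regret by
$$P_c(S)=f(S)-c(S),\qquad \Delta_c(S)=\max_{S'}P_c(S')-P_c(S),\qquad R_T=\mathbb E\sum_{t=1}^T\Delta_{c_t}(S_t).$$

The Lovász extension of a set-function $P$ is $\hat P(x)=\mathbb E\,P(\{e:x_e>U\})$, where $x\in[0,1]^E$ and $U$ is uniform on $[0,1]$. If $P$ is supermodular then $\hat P$ is concave. In that case, the increments of $P$ along any decreasing order of the coordinates of $x$ form a supergradient at $x$ (Lovász, 1983).

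Throughout, $\log$ is to base 2, and $C_r$ denotes a constant that depends only on $r$ and may change between occurrences.

### 2.1. Modeling limited price variation

An *$r$-factor model* is an affine map
$$c(z)=c_0+Az,\qquad A\in\mathbb R^{E\times r},$$
such that $c(z)$ is legal for every $z\in[0,1]^r$. The environment must choose $c_t=c(z_t)$ with $z_t\in[0,1]^r$. Legality implies that each column $A_i$ has $\|A_i\|_1\le2$.

In the *signed* model $A$ is unrestricted, and we set $s=r$. In the *nonnegative* model all entries of $A$ are nonnegative, and we set $s=r-1$. The last two rows of the table are then given by
$$\alpha=\frac{rs}{r+s},\qquad \beta=\frac{\alpha+1}{\alpha+2}.$$

### 2.2. Cheap exploration via supermodularity

Introduce a symbol $\top$ that belongs to every bundle and a symbol $\bot$ that belongs to none. By a *lattice* we mean the family $L$ of bundles that obey a given list of implications "$i\in S\Rightarrow j\in S$". For $u\in\mathbb R^E$ and nonempty $L$, let
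$$\operatorname{osc}_L(u)=\max_{S\in L}u(S)-\min_{S\in L}u(S).$$
This is a seminorm, and two minimum cut computations evaluate it. The next lemma is a standard application of stochastic gradient ascent.

**Lemma 1.** *Given a nonempty lattice $L$, a legal cost $b$ and $\gamma,\delta\in(0,1/2)$, one can estimate $\max_LP_b$ within $\gamma$ with probability at least $1-\delta$. The procedure plays only bundles of $L$, uses between $\gamma^{-2}$ and $O(n^3\gamma^{-2}\log(1/\delta))$ plays, and takes polynomial time per play.*

We use it in a procedure $\mathrm{Refine}(L,b,\gamma)$. For $i\in E\cup\{\top\}$ and $j\in E\cup\{\bot\}$, consider the lattice
$$L_{ij}=\{S\in L: i\in S,\ j\notin S\},$$
so that $L_{\top\bot}=L$. Whenever $L_{ij}$ is nonempty, compute an estimate $v_{ij}$ of $\max_{L_{ij}}P_b$ by Lemma 1. Add the implication $i\Rightarrow j$ if $L_{ij}$ is empty or $v_{ij}<v_{\top\bot}-3\gamma$. Return the resulting lattice $L'$, or return $L$ if the result is empty.

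**Lemma 2.** *Suppose all the estimates are within $\gamma$. Let $c$ be a cost whose optimal bundles all lie in $L$, with $\operatorname{osc}_L(c-b)\le\gamma$. Then they all lie in $L'$, and $\Delta_c(S)\le6n^2\gamma$ for every $S\in L'$.*

Since every member of $L'$ is nearly optimal, further exploration inside $L'$ is cheap.

## 3. A single algorithm for all factor models

Put
$$H=\lceil\log T\rceil,\qquad \Gamma_\ell=2^{1-\ell},\qquad \gamma_\ell=\frac{\Gamma_\ell}{6n^2},\qquad \delta=\frac1{T^2(n+1)^2}.$$
The algorithm grows a tree. The root has depth 0, counts as finished, and has output $2^E$. A node $v$ of depth $\ell\ge1$ stores a cost $b_v$, called its *anchor*. It inherits the outputs $L^v_0,\dots,L^v_{\ell-1}$ of its ancestors, indexed by depth. It runs $\mathrm{Refine}(L^v_{\ell-1},b_v,\gamma_\ell)$ one play at a time, and it is *finished* once that run returns.

We say that $v$ *covers* a cost $c$ if
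$$\operatorname{osc}_{L^v_j}(c-b_v)\le\gamma_{j+1}/H\qquad\text{for all }0\le j<\ell. \tag{1}$$
The root covers every cost.

> **Algorithm 1** Bundle selection by lattice refinement
>
> **Input:** horizon $T$. For $t=1,\dots,T$:
> 1. Read $c_t$, and let $v$ be a deepest node that covers it.
> 2. If $v$ is finished, create a child of $v$ with anchor $c_t$, and let $v$ be that child.
> 3. Play the next bundle requested by the run at $v$, and give that run the observed value.

A node of depth $H$ needs more than $T$ plays, so the depth never exceeds $H$. At most $T$ nodes are created, so the total running time is polynomial in $n$ and $T$. The algorithm never uses $r$, $c_0$, $A$ or $z_t$.

**Theorem 3.** *If the mean valuation is supermodular and the costs follow a signed or nonnegative $r$-factor model, then Algorithm 1 has*
$$R_T\le C_r\,n^7\,T^{\beta}\log^2(nT),$$
*where $\beta$ is the exponent of that model.*

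### 3.1. Expected regret bound

A round is assigned to a node before $f_t$ is drawn, so every estimation sees independent samples. By a union bound, all completed estimations are accurate with probability at least $1-1/T$. Call this the *good event*.

**Lemma 4.** *On the good event, suppose that a node $v$ of depth $\ell$ covers a legal cost $c$. For every $j<\ell$, the lattice $L_j^v$ contains all optimal bundles for $c$, and $\Delta_c\le\Gamma_j$ on $L_j^v$.*

A round spent at depth $\ell$ therefore has gap at most $2\Gamma_\ell$. It remains to count the nodes, for which we put a metric on the factor space.

Fix $\Gamma\in(0,1]$ and let $\tau=\Gamma/n$. For $z\in\mathbb R^r$, write $\hat P_z$ and $\Delta_z$ for the Lovász extensions of $P_{c(z)}$ and $\Delta_{c(z)}$. Let $X_z$ have the log-concave density proportional to $e^{\hat P_z/\tau}$ on $[0,1]^E$. Define
$$\psi(z)=\tfrac12\|z\|_2^2+\ln\int_{[0,1]^E} e^{\hat P_z(x)/\tau}\,dx.$$
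Its Hessian and the associated local norm are
$$G(z)=I+\tau^{-2}A^{\mathsf T}\operatorname{Cov}(X_z)A,\qquad \|w\|_z^2=w^{\mathsf T}G(z)w.$$

**Lemma 5.** *For all $z,w\in\mathbb R^r$:*

*(a) If $\Gamma'\ge\Gamma$ and $\Delta_{c(z)}\le\Gamma'$ on a nonempty lattice $L$, then $\operatorname{osc}_L(Aw)\le8\Gamma'\|w\|_z$.*

*(b) $\mathbb E\,\Delta_z(X_z)^2\le8\Gamma^2$.*

Part (a) will show that anchors of equal depth are separated in this metric. The next lemma bounds the volume available to them, and is the only step at which the two models differ.

**Lemma 6.** *For $Q=[-1,2]^r$,*
$$\int_Q\sqrt{\det G(z)}\,dz\le C_r\,n^{r+1}\,\Gamma^{-\alpha}\log(2/\Gamma).$$

**Proposition 7.** *On the good event, the number of nodes of depth $\ell\ge1$ is at most $C_r\,n^{3r+1}H^{r+1}\Gamma_\ell^{-\alpha}$.*

*Proof.* (Of Theorem 3) A node of depth $\ell$ uses $O(n^9\Gamma_\ell^{-2}\log(nT))$ rounds. On the good event, depth $\ell$ therefore contributes at most $M\Gamma_\ell^{-\alpha-1}$, where
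$$M=C_r\,n^{3r+10}\log^{r+2}(nT).$$
For any $\varepsilon>0$, the depths with $\Gamma_\ell\le\varepsilon$ together contribute at most $2\varepsilon T$. The complement of the good event contributes at most 2 in expectation. Hence
$$R_T\le2+2\varepsilon T+2M\varepsilon^{-\alpha-1}.$$
Taking $\varepsilon=(M/T)^{1/(\alpha+2)}$ gives $R_T\le2+4M^{1/(\alpha+2)}T^\beta$. The theorem follows because $\alpha+2\ge(r+3)/2$. □

## 4. Hard markets

**Theorem 8.** *Fix $r\ge1$ and either model. For all sufficiently large $T$ and all $n\ge2^{C_r\sqrt{\log T}}$, every player has*
$$R_T\ge T^{\beta}\,2^{-C_r\sqrt{\log T}}$$
*on some instance of that model. This holds even when the player has unlimited computation, the factor model is known, the costs are i.i.d. from a known distribution, and $f$ is monotone with degree at most $1+\log T$.*

Here degree means degree as a multilinear polynomial, which agrees with the definition of Vainsencher et al. Since $n$ can be taken to be $T^{o(1)}$, no bound $\mathrm{poly}(n)\,T^{\beta'}$ with $\beta'<\beta$ can hold for all $n$ and $T$.

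We first build a known valuation whose optimal bundle spells out a string of digits encoded in the costs. We then hide an independent sign behind each string. The case $s=0$ needs no digits, so assume for now that $s\ge1$.

### 4.1. Encoding digits in the costs

Let $m\ge2$ be a power of two, let $D\ge1$, and consider strings $d\in\{0,\dots,m-1\}^D$. Set
$$B=32\cdot6^rm,\qquad a_\ell=B^{-\ell/r},\qquad w_\ell=B^{-\ell/s},\qquad Z=2\cdot3^rm.$$
Note that $B^{1/s}\ge B^{1/r}\ge6$. Digit $\ell$ will move the factors in steps of scale $w_\ell$, and the items that record it will have price sensitivity of scale $a_\ell$. The last digit is then worth $a_Dw_D=B^{-D/\alpha}$, which is the origin of the exponent $\alpha$.

Digits are recorded in *registers*. A register $p$ has a level $\ell(p)\in\{1,\dots,D\}$ and a sign $\sigma_p$. Its target value is $\bar y_p=\sigma_pd_{\ell(p)}$. We abbreviate $a_p=a_{\ell(p)}$ and $w_p=w_{\ell(p)}$.

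**Lemma 9.** *There is a system with one positive register and at most one negative register per level, together with vectors $u_p,z(d)\in\mathbb R^r$ and numbers $\kappa_{pq}$ for $p\ne q$, such that for all $p$ and $d$,*
$$\langle u_p,z(d)\rangle=w_p\bar y_p+\sum_{q\ne p}\kappa_{pq}w_q\bar y_q. \tag{2}$$
*Moreover:*

1. *$\kappa_{pq}\le0$ if $\ell(q)<\ell(p)$.*
2. *$\kappa_{pq}=0$ if $-s<\ell(p)-\ell(q)<r$.*
3. *$|\kappa_{pq}|\le3^{|\ell(p)-\ell(q)|}$, $\|u_p\|_\infty\le3^{\ell(p)}$ and $\|z(d)\|_\infty\le Z$.*
4. *In the nonnegative model, $u_p\ge0$.*

Equation (2) says that each register sees its own digit plus interference. By property 1, interference from earlier digits can be cancelled by positive synergies. By property 2, whatever remains is small. Accordingly, for integer register values $y_p\in[-m,m]$ we define
$$\Psi_z(y)=\sum_pa_p\Big[y_p\langle u_p,z\rangle-\tfrac12w_py_p^2-\sum_{q:\,\ell(q)<\ell(p)}\kappa_{pq}w_qy_qy_p\Big].$$

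**Lemma 10.** *For every $d$ and every $y\ne\bar y$,*
$$\Psi_{z(d)}(y)\le\Psi_{z(d)}(\bar y)-\tfrac14B^{-D/\alpha}.$$

Give register $p$ the items $(p,1),\dots,(p,2m)$, for a total of $n_0\le4mD$ items. Let $S_d$ consist of the first $m+\bar y_p$ items of each register $p$.

**Proposition 11.** *On these items there are a monotone supermodular valuation $g$ of degree at most two with values in $[0,1/4]$, and an $r$-factor model of the required type with total cost at most $1/4$, with the following property. For each $d$, the model contains a cost $c^d$ under which $S_d$ is more profitable than every other bundle by at least*
$$\mu=\frac{B^{-D/\alpha}}{C_r(mD)^3}\le\frac14.$$

### 4.2. Regret lower bound

*Proof.* (Of Theorem 8) Let $n_1=n_0+1$. Some set $\mathcal D$ of at least $m^D/n_1$ strings has bundles $S_d$ of a common size $k$. For an arbitrary bundle $S$, let $d(S)$ be the string obtained by binary search for the digit in each positive register. This reads $D\log m$ items and satisfies $d(S_d)=d$.

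*The instances.* Add one item $o$ and set
$$\varepsilon=\min\Big\{\frac{\mu}{8n_1^2},\ \frac18\sqrt{\frac{|\mathcal D|}{T}}\Big\}.$$
The cost of $o$ is always $\frac14+4\varepsilon k$, so costs remain legal. For $\theta\in\{\pm1\}^{\mathcal D}$, extended by zero outside $\mathcal D$, define
$$f_\theta(S)=g(S\setminus\{o\})+4\varepsilon\binom{|S|}2+\mathbf 1[o\in S]\Big(\frac14+\varepsilon\theta_{d(S)}\Big).$$

Every mixed second difference of the middle term equals $4\varepsilon$, and every one of the last term is at least $-4\varepsilon$. So $f_\theta$ is supermodular. It vanishes on $\emptyset$ and is nonnegative on singletons, hence it is monotone. Its values are at most $4/5$, and they are at least $1/5$ on bundles containing $o$. Its degree is at most $1+D\log m$.

Let $f_t(S)=\mathbf 1[U_t<f_\theta(S)]$ with $U_t$ uniform on $[0,1]$. On each round, present $c^{d_t}$ for an independent uniform $d_t\in\mathcal D$. If $n>n_1$, pad with items of zero value and zero cost, which affect neither profits nor observations.

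*The cost of a mistake.* Under $c^d$, the profit of $S$ equals $(g-c^d)(S\setminus\{o\})$ plus a term lying in $[-4\varepsilon n_0-\varepsilon,\ 2\varepsilon n_1^2+\varepsilon]$. This interval has length at most $4\varepsilon n_1^2\le\mu/2$. So $S_d$ and $S_d\cup\{o\}$ each beat all remaining bundles by at least $\mu/2\ge\varepsilon$. For $d\in\mathcal D$, the second of them earns exactly $\varepsilon\theta_d$ more than the first. Regard buying $o$ as guessing that $\theta_{d_t}=1$, and not buying it as guessing $-1$. A wrong guess has gap at least $\varepsilon$.

*The probability of a mistake.* We use Assouad's method. Let $\mathbb P_\theta$ be the law of the interaction, and let $\theta^d$ be $\theta$ with coordinate $d$ flipped. The flip affects a play of $S$ only if $o\in S$ and $d(S)=d$. The two Bernoulli observations then have divergence at most $(2\varepsilon)^2/(\frac15\cdot\frac45)=25\varepsilon^2$. Each play concerns at most one $d$, so the chain rule gives
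$$\sum_{d\in\mathcal D}\mathrm{KL}(\mathbb P_\theta\,\|\,\mathbb P_{\theta^d})\le25\varepsilon^2T.$$
By the Pinsker and Jensen inequalities, the total variation distance averaged over $d$ is at most $\sqrt{25\varepsilon^2T/(2|\mathcal D|)}\le1/2$. Now draw $\theta$ uniformly. Since $d_t$ is independent of $\theta$ and of the past, each guess is wrong with probability at least $1/4$. Hence some $\theta$ has $R_T\ge\varepsilon T/4$.

*The parameters.* Take $m=2^{\lceil\sqrt{\log T}\rceil}$, and let $D$ be the largest integer with $m^D\le T^{\alpha/(\alpha+2)}$. For large $T$ we have $1\le D\le\sqrt{\log T}$. Thus $n_1=2^{O(\sqrt{\log T})}$, and the degree is at most $1+\log T$. Also,
$$B^{-D/\alpha}\ge\frac{T^{-1/(\alpha+2)}}{(32\cdot6^r)^{D/\alpha}},\qquad \sqrt{\frac{|\mathcal D|}T}\ge\frac{T^{-1/(\alpha+2)}}{\sqrt{mn_1}}.$$
It follows that $\varepsilon T/4\ge T^\beta2^{-C_r\sqrt{\log T}}$.

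Finally, if $s=0$, use only the item $o$ and padding. Give $o$ cost $1/4$ and value $1/4\pm\varepsilon$, where $\varepsilon=1/(20\sqrt T)$. The same testing argument yields $R_T\ge\sqrt T/80$. □

## 5. Conclusions and future work

Without a degree bound, the exponent $2/3$ of Vainsencher et al. survives for up to two price factors and fails from three on. The signs of the price sensitivities matter too: when they are nonnegative, supermodularity strictly lowers the optimal exponent for every $r$.

Three questions remain. We have not optimized the factor $n^7$. The lower bound has a subpolynomial loss in $T$, which may be removable. Finally, Algorithm 1 scans its whole tree, so its time per round grows polynomially with $T$, and a faster search would be useful.

## A. Proofs of regret results

*Proof.* (Of Lemma 1) Fix the items that lie in all members of $L$ or in none. Merge the remaining items into blocks that imply each other. This leaves $k\le n$ blocks with acyclic implications, on which $P_b$ induces a supermodular function $P$.

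Let $\mathcal K\subseteq[0,1]^k$ be defined by $x_i\le x_j$ whenever block $i$ implies block $j$. Level sets of points of $\mathcal K$ correspond to members of $L$, so $\max_{\mathcal K}\hat P=\max_LP_b$.

Given $x\in\mathcal K$, number the blocks in decreasing order of $x$, breaking ties so that every prefix obeys the implications. Play the prefix of a uniform length $I\in\{0,\dots,k\}$, and let $Y\in[-1,1]$ be its observed value minus its cost under $b$. With $e_0=e_{k+1}=0$, the vector
$$(k+1)\,Y\,(e_I-e_{I+1})$$
has norm at most $\sqrt2(n+1)$, and its mean is a supergradient of $\hat P$ at $x$.

After $N$ steps of projected stochastic gradient ascent, the average iterate $\bar x$ has expected suboptimality at most the diameter times the gradient bound, divided by $\sqrt N$ (Nemirovski et al., 2009). Here that is $O(\sqrt{n^3/N})$. Another $N$ plays of random level sets estimate $\hat P(\bar x)$ with mean absolute error at most $N^{-1/2}$.

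Take $N=\Theta(n^3/\gamma^2)$, so that the total mean absolute error is at most $\gamma/4$. By Markov's inequality, the estimate is within $\gamma$ with probability at least $3/4$. Return the median of $O(\log(1/\delta))$ repetitions. □

*Proof.* (Of Lemma 2) Since $L$ contains an optimal bundle for $c$, the oscillation bound gives
$$\big|\Delta_c(S)-\big(\max_LP_b-P_b(S)\big)\big|\le\gamma\qquad\text{for all }S\in L.$$
If an optimal bundle for $c$ lies in $L_{ij}$, then $v_{ij}\ge v_{\top\bot}-3\gamma$, and $i\Rightarrow j$ is not added. So all optimal bundles survive. Conversely, if $i\Rightarrow j$ is not added, then $\max_{L_{ij}}P_b\ge\max_LP_b-5\gamma$. Some $W_{ij}\in L_{ij}$ then has $\Delta_c(W_{ij})\le6\gamma$.

Let $S\in L'$. No implication violated by $S$ was added, so
$$S=\bigcup_{i\in S\cup\{\top\}}\ \bigcap_{j\in(E\setminus S)\cup\{\bot\}}W_{ij}.$$
This expression has $(|S|+1)(n-|S|+1)\le n^2$ terms. The function $\Delta_c$ is nonnegative and submodular, hence subadditive under both union and intersection. Therefore $\Delta_c(S)\le6n^2\gamma$. □

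*Proof.* (Of Lemma 4) We use induction on $j$. The case $j=0$ holds because $\Delta_c\le2$. Let $b_1,\dots,b_\ell$ be the anchors on the path to $v$, and put $b_{\ell+1}=c$. The node of depth $i$ on this path covers $b_{i+1}$. For $1\le j<\ell$, summing (1) over $i=j,\dots,\ell$ gives
$$\operatorname{osc}_{L^v_{j-1}}(c-b_j)\le(\ell-j+1)\gamma_j/H\le\gamma_j.$$
Lemma 2, applied to the run at depth $j$, completes the step. □

*Proof.* (Of Lemma 5) Let $p$ be the density of $X=X_z$, and let $x^*$ be a zero of $\Delta_z$. Put $\lambda=1/(2n)$, so that $(1-\lambda)^{-n}\le2$.

(a) Suppose that $\Delta_z(y)\le\Gamma$, and write $x'=(1-\lambda)x+\lambda y$. Convexity gives $\Delta_z(x')\le\Delta_z(x)+\tau/2$. So the density of $X'=(1-\lambda)X+\lambda y$ at $x'$ is at most $2p(x)\le2e^{1/2}p(x')\le4p(x')$. With $u=Aw$, it follows that
$$\lambda\,|\langle u,y-\mathbb EX\rangle|=|\mathbb E\langle u,X'-\mathbb EX\rangle|\le\sqrt{4\operatorname{Var}\langle u,X\rangle}\le2\tau\|w\|_z.$$
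Any two such points $y,y'$ therefore have $|\langle u,y-y'\rangle|\le8\Gamma\|w\|_z$. Apply this to the points $x^*+(\Gamma/\Gamma')(\mathbf 1_S-x^*)$ for $S\in L$, whose gaps are at most $\Gamma$ by convexity.

(b) With $y=x^*$ we have $\Delta_z(x')\le(1-\lambda)\Delta_z(x)$. A change of variables gives
$$\int e^{-(1-\lambda)\Delta_z/\tau}\le2\int e^{-\Delta_z/\tau}.$$
This says that $\mathbb E\,e^{\Delta_z(X)/(2\Gamma)}\le2$. Now use $e^v\ge1+v^2/2$ for $v\ge0$. □

*Proof.* (Of Lemma 6) The map $\nabla\psi(z)=z-A^{\mathsf T}\mathbb EX_z/\tau$ is injective, and it sends $Q$ into $[-4/\tau,4/\tau]^r$. Hence $\int_Q\det G\le(8/\tau)^r$. By Cauchy–Schwarz, every measurable $V\subseteq Q$ satisfies
$$\int_V\sqrt{\det G}\le\sqrt{\operatorname{vol}V}\,(8n/\Gamma)^{r/2}. \tag{3}$$
Taking $V=Q$ proves the signed case.

For the nonnegative case we use the monotonicity of optimal bundles (Topkis, 1998). If $c\le c'$ have optimal bundles $S$ and $S'$ respectively, then
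$$P_c(S\cup S')-P_c(S)\ge P_{c'}(S')-P_{c'}(S\cap S')\ge0.$$
So a largest optimal bundle exists, and it can only shrink as costs rise. Each axis-parallel line in $\mathbb R^r$ therefore splits into at most $n+1$ intervals, on each of which one bundle is optimal.

Let $\rho(z)$ be the largest $\rho\in[0,1]$ such that, for each $i$, some bundle is optimal on the whole segment $z+[-\rho,\rho]e_i$. By Fubini's theorem,
$$\operatorname{vol}\{z\in Q:\rho(z)<h\}\le C_rnh\qquad\text{for all }h>0. \tag{4}$$

Suppose that $\rho=\rho(z)>0$, and let $S$ be optimal on the $i$th segment. Optimality at its two endpoints gives
$$\rho\,|\langle A_i,x-\mathbf 1_S\rangle|\le\Delta_z(x)\qquad\text{for all }x\in[0,1]^E.$$
By Lemma 5(b), $G_{ii}(z)\le1+8n^2/\rho^2\le9n^2/\rho^2$. Hadamard's inequality then gives $\sqrt{\det G(z)}\le(3n/\rho)^r$.

Set $h=\Gamma^{r/(2r-1)}$. On $\{\rho<h\}$ use (3) and (4). On each shell $\{2^jh\le\rho<2^{j+1}h\}$ use the pointwise bound and (4). There are at most $\log(2/h)$ nonempty shells, so the integral is at most
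$$C_r\,n^{(r+1)/2}h^{1/2}\Gamma^{-r/2}+C_r\,n^{r+1}h^{1-r}\log(2/h).$$
Both $h^{1/2}\Gamma^{-r/2}$ and $h^{1-r}$ equal $\Gamma^{-r(r-1)/(2r-1)}=\Gamma^{-\alpha}$, and $h\ge\Gamma$. □

*Proof.* (Of Proposition 7) Use the metric with $\Gamma=\Gamma_\ell$. A centered real log-concave variable $Y$ satisfies $|\mathbb EY^3|\le2(\mathbb EY^2)^{3/2}$ (Bubeck & Eldan, 2015, Lemma 2). Hence $|\nabla^3\psi(z)[w,w,w]|\le2\|w\|_z^3$, which means that $\psi$ is self-concordant. By Nesterov & Nemirovskii (1994, Theorem 2.1.1), if $\|z'-z\|_z\le h<1$ then
$$(1-h)\|w\|_z\le\|w\|_{z'}\le(1-h)^{-1}\|w\|_z\qquad\text{for all }w. \tag{5}$$

List the anchors of depth $\ell$ in order of creation as $c(z^1),\dots,c(z^N)$, with $z^i\in[0,1]^r$. Let $i<k$, and let $v$ be the $i$th node. It does not cover $c(z^k)$, since otherwise the $k$th node would not have been created. So for some $j<\ell$,
$$\operatorname{osc}_{L^v_j}\big(A(z^k-z^i)\big)>\frac{\Gamma_j}{12n^2H}.$$
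Since $v$ covers its own anchor, Lemmas 4 and 5(a) yield
$$\|z^k-z^i\|_{z^i}>\eta,\qquad\text{where }\eta=\frac1{96n^2H}.$$

The ellipsoids $\{z:\|z-z^i\|_{z^i}\le\eta/4\}$ are pairwise disjoint. Indeed, if the $i$th and $k$th met, two applications of (5) would give $\|\cdot\|_{z^i}\le2\|\cdot\|_{z^k}$, and thus $\|z^k-z^i\|_{z^i}\le3\eta/4$. The ellipsoids lie in $Q$ because $G\succeq I$. By (5), the integral of $\sqrt{\det G}$ over each is at least $\eta^r/C_r$. Lemma 6 now bounds $N$, since $\log(2/\Gamma_\ell)=\ell\le H$. □

## B. Proofs for the construction

*Proof.* (Of Lemma 9)

*Signed model.* Use both signs at every level, and index the coordinates of $\mathbb R^r$ modulo $r$. Put
$$u_p=\sigma_pe_{\ell(p)},\qquad z(d)=\sum_{j=1}^Dw_jd_je_j.$$
Let $\kappa_{pq}=-1$ when $p$ and $q$ have opposite signs and their levels are distinct and congruent modulo $r$. Let $\kappa_{pq}=0$ otherwise. Equation (2) and properties 1–3 are immediate.

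*Nonnegative model.* Here $r\ge2$, and we use one positive register per level. Consider two-sided sequences satisfying
$$x(i)=2x(i-1)-x(i-r). \tag{6}$$
They form a shift-invariant space of dimension $r$. Let $\varphi_1,\dots,\varphi_r$ be the basis with $\varphi_h(i)=\mathbf 1[i\ge h]$ for $1\le i\le r$. Rewriting (6) as $x(i)-x(i-1)=x(i-1)-x(i-r)$ shows by induction that each $\varphi_h$ is nonnegative and nondecreasing on $i\ge1$. It follows that $\varphi_h(i)\le2^i$ there. Set
$$u_\ell=(\varphi_1(\ell),\dots,\varphi_r(\ell))\ge0.$$

Let $\kappa=-\varphi_r$. Then $\kappa(i)\le0$ for $i\ge1$, with $\kappa(1)=\dots=\kappa(r-1)=0$ and $\kappa(r)=-1$. Running (6) backwards gives
$$\kappa(-i)=2\kappa(r-1-i)-\kappa(r-i).$$
Hence $\kappa(0)=1$, and $\kappa(-i)=0$ for $1\le i\le r-2$. Induction also gives $|\kappa(i)|\le3^{|i|}$ for all $i$.

Let $v_j\in\mathbb R^r$ hold the coordinates of the shifted sequence $\kappa(\cdot-j)$ in our basis. Explicitly, $v_j(1)=\kappa(1-j)$, and $v_j(h)=\kappa(h-j)-\kappa(h-1-j)$ for $h\ge2$. Thus
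$$\langle u_\ell,v_j\rangle=\kappa(\ell-j),\qquad \|v_j\|_\infty\le2\cdot3^{j+r}.$$
Define $z(d)=\sum_jw_jd_jv_j$ and $\kappa_{\ell j}=\kappa(\ell-j)$. Then (2) holds, and $w_j\le6^{-j}$ gives $\|z(d)\|_\infty\le Z$. The zeros of $\kappa$ found above give property 2 with $s=r-1$. □

*Proof.* (Of Lemma 10) Put $h=y-\bar y$, and write $q\succ p$ for $\ell(q)>\ell(p)$. Property 2 gives $\kappa_{pq}=0$ within a level. Using (2) and the identity $y_qy_p-\bar y_q\bar y_p=\bar y_qh_p+h_qy_p$, we obtain
$$\Psi_{z(d)}(y)-\Psi_{z(d)}(\bar y)=\sum_p\Big[-\tfrac12a_pw_ph_p^2+a_ph_p\sum_{q\succ p}\kappa_{pq}w_q\bar y_q-w_ph_p\sum_{q\succ p}\kappa_{qp}a_qy_q\Big].$$
Properties 2 and 3 bound the two inner sums:
$$\sum_{q\succ p}|\kappa_{pq}w_q\bar y_q|\le2mw_p\sum_{i\ge s}(3B^{-1/s})^i\le\frac{4m3^s}{B}\,w_p\le\frac{w_p}8,$$
$$\sum_{q\succ p}|\kappa_{qp}a_qy_q|\le2ma_p\sum_{i\ge r}(3B^{-1/r})^i\le\frac{4m3^r}{B}\,a_p\le\frac{a_p}8.$$
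Since $h_p$ is an integer, $|h_p|\le h_p^2$. The difference is therefore at most
$$-\tfrac14\sum_pa_pw_ph_p^2\le-\tfrac14a_Dw_D=-\tfrac14B^{-D/\alpha}.\qquad\square$$

*Proof.* (Of Proposition 11) Let $x_{p,i}$ indicate item $(p,i)$, and put $y_p=-m+\sum_ix_{p,i}$. Call a bundle *sorted* if $x_{p,1}\ge\dots\ge x_{p,2m}$ for every $p$. Sorted bundles correspond bijectively to vectors $y$, and on them
$$y_p^2=m^2+\sum_i(2i-2m-1)\,x_{p,i}.$$
Substitute these affine expressions for $y_p$ and $y_p^2$ into $\Psi_z$, and call the result $\tilde\Psi_z(x)$. It is a multilinear quadratic, and by property 1 its quadratic coefficients are nonnegative.

Since $a_p\le6^{-\ell(p)}$, property 3 gives $a_p\|u_p\|_\infty\le1$, and $a_p|\kappa_{pq}|\le1$ whenever $\ell(q)<\ell(p)$. So there is $\Lambda=C_rm^2D^2\ge1$ such that $|\tilde\Psi_z(x)|\le\Lambda$ for all bundles and all $\|z\|_\infty\le Z$. Define
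$$W_z(x)=\tilde\Psi_z(x)-3\Lambda\sum_p\sum_{i<2m}x_{p,i+1}(1-x_{p,i}).$$
The quadratic coefficients remain nonnegative, so $W_z$ is supermodular. Every unsorted bundle is worse than every sorted one by at least $\Lambda$. By Lemma 10, $S_d$ maximizes $W_{z(d)}$ with margin at least $\frac14B^{-D/\alpha}$.

It remains to normalize. Write $z=Z(\mathbf 1-2\zeta)$ with $\zeta\in[0,1]^r$, and set $K=5\Lambda+2rZ$ and $\nu=1/(8Kn_0)$. Define
$$g(S)=\nu\big(W_{Z\mathbf 1}(S)-W_{Z\mathbf 1}(\emptyset)+K|S|\big),\qquad c(\zeta)(p,i)=\nu\big(K+2Za_p\langle u_p,\zeta\rangle\big).$$
Adding an item changes $W_{Z\mathbf 1}$ by at most $5\Lambda$ in absolute value. Hence all marginal values of $g$, and all item costs, lie in $[0,2K\nu]=[0,1/(4n_0)]$. This gives monotonicity and both bounds of $1/4$. The factor model is nonnegative whenever all the $u_p$ are.

Finally, $g-c(\zeta)$ differs from $\nu W_z$ by a term that does not depend on the bundle. Let $c^d$ be the cost corresponding to $z(d)$. The margin of $S_d$ under $c^d$ is at least $\nu B^{-D/\alpha}/4$, and $1/\nu\le C_r(mD)^3$. □
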